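\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{center}
{\Large\bf A short proof of the sharp bounds for the mass distribution of a tetravariate quasi-copula}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\smallskip

\begin{center}{\bf Abstract}\end{center}

\noindent
\'Ubeda-Flores showed, by solving a linear program on a computer, that the mass of a box under a 4-quasi-copula lies between $-9/7$ and $2$. We deduce both bounds in a few lines from one inequality between averages, and we show that each is attained on exactly one box. The same inequality gives a short derivation of the extreme values in every dimension $n\ge 2$.
\bigskip

\section{Introduction}

Quasi-copulas, which go back to Alsina {\it et al.} \cite{Alsina1993}, generalize copulas and arise as pointwise bounds of sets of copulas; see \cite{Arias2020} for a survey. Following \cite{Cuculescu2001,Genest1999}, we call $Q\colon[0,1]^n\to[0,1]$, $n\ge2$, an {\it $n$-quasi-copula} if it has three properties:
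\begin{enumerate}
\item {\it boundary conditions}: $Q(u)=0$ if some coordinate of $u$ is $0$, and $Q(u)=u_i$ if $u_j=1$ for all $j\ne i$;
\item {\it monotonicity}: $Q(u)\le Q(v)$ if $u_i\le v_i$ for all $i$;
\item {\it Lipschitz condition}: $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$ for all $u,v$.
\end{enumerate}
Comparing $Q(u)$ with $Q(1,\ldots,1)$ and with $Q(1,\ldots,1,u_i,1,\ldots,1)$ gives the usual bounds
\begin{equation}\label{eq:FH}
W^n(u):=\max\Big(\sum_{i=1}^n u_i-n+1,\,0\Big)\le Q(u)\le\min_i u_i=:M^n(u).
\end{equation}

Let $B=[a_1,b_1]\times\cdots\times[a_n,b_n]\subseteq[0,1]^n$ be an {\it $n$-box}. For $S\subseteq\{1,\ldots,n\}$, let $v_S$ be the vertex of $B$ whose $i$th coordinate is $b_i$ if $i\in S$ and $a_i$ otherwise. The {\it mass}, or {\it $Q$-volume}, of $B$ is
$$V_Q(B)=\sum_S(-1)^{n-|S|}Q(v_S).$$

The extreme values of $V_Q(B)$ are $-1/3$ and $1$ for $n=2$ \cite{Nelsen2002}, and $-4/5$ and $1$ for $n=3$ \cite{DeBaets2007}. For $n=4$, \'Ubeda-Flores \cite{Ubeda} obtained $-9/7$ and $2$ by running the simplex method on a program with 24 variables and 192 constraints, and left open how many boxes attain these values. Bel\v{s}ak {\it et al.} \cite{Belsak} carried the computation up to $n=18$ for the minimum and $n=17$ for the maximum. In their solutions $Q(v_S)$ depends only on $|S|$. The closest earlier work is that of Omladi\v{c} {\it et al.} \cite{Omladic}, who settle all dimensions by reducing the linear program through symmetry, passing to consecutive differences and solving the dual program.\footnote{The text of \cite{Omladic} was not available while this note was written, and it is described from memory. No result of it is used here.}

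Thus neither the extreme values nor the idea of grouping the vertices according to $|S|$ is new. Our point is that, once the vertices are grouped, there is no program to solve: apart from monotonicity, a single inequality, (\ref{eq:key}) below, is all that is needed, and each bound follows from it in one line. Section \ref{sec:main} contains this proof, the uniqueness of the extremal boxes, and closed formulas for extremal 4-quasi-copulas. Section \ref{sec:general}, which is not needed for $n=4$, shows that the same inequality replaces linear programming in every dimension.

\section{The mass distribution of a 4-quasi-copula}\label{sec:main}

We begin with the theorem of \cite{Ubeda}.

\begin{theorem}\label{th:main}
For every $4$-quasi-copula $Q$ and every $4$-box $B\subseteq[0,1]^4$ we have $-9/7\le V_Q(B)\le2$.
\end{theorem}

\begin{proof}
Let $q_k$ be the mean of $Q(v_S)$ over the sets $S$ with $k$ elements, and let $a$ and $b$ be the means of the $a_i$ and of the $b_i$. Then
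$$V_Q(B)=q_4-4q_3+6q_2-4q_1+q_0.$$
For $i\notin S$ we have $0\le Q(v_{S\cup\{i\}})-Q(v_S)\le b_i-a_i$ and $Q(v_S)\le a_i$. Average over all such pairs $(S,i)$ with $S$ of a given size. Each of $S$, $S\cup\{i\}$ and $i$ takes its possible values equally often, so
\begin{equation}\label{eq:mean}
0\le q_k-q_{k-1}\le b-a\quad(1\le k\le4),\qquad q_3\le a.
\end{equation}
In particular, $0\le q_0\le q_1\le\cdots\le q_4\le1$. Since $4b-3\le q_4$ by (\ref{eq:FH}), adding the two upper bounds in (\ref{eq:mean}) gives
\begin{equation}\label{eq:key}
q_3+q_k-q_{k-1}\le b\le\frac{3+q_4}{4}.
\end{equation}
For $k=2$ this yields $q_3+q_2-q_1\le1$, whence
\begin{equation}\label{eq:up}
V_Q(B)=q_4+(q_3+q_2-q_1)-5(q_3-q_2)-(3q_1-q_0)\le2.
\end{equation}
For $k=3$ it yields $q_4-8q_3+4q_2\ge-3$, whence
\begin{equation}\label{eq:low}
7V_Q(B)=3(q_4-8q_3+4q_2)+4(q_4-q_3)+(30q_2-28q_1)+7q_0\ge-9.
\end{equation}
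\end{proof}

For $n=3$ the maximal mass is attained on many boxes \cite{DeBaets2007}. The cases of equality in the proof show that this does not happen for $n=4$, which answers the question left open in \cite{Ubeda}.

\begin{corollary}\label{cor:unique}
Let $Q$ be a $4$-quasi-copula and $B\subseteq[0,1]^4$ a $4$-box. If $V_Q(B)=-9/7$, then $B=[3/7,6/7]^4$. If $V_Q(B)=2$, then $B=[1/2,1]^4$.
\end{corollary}

\begin{proof}
Equality in (\ref{eq:low}) forces $q_2=0$, $q_3=q_4$ and $q_4-8q_3=-3$; in this case put $k=3$ and $h=3/7$. Equality in (\ref{eq:up}) forces $q_1=0$, $q_2=q_3$ and $q_3+q_2=q_4=1$; in this case put $k=2$ and $h=1/2$. In both cases $q_{k-1}=0$, $q_k=q_{k+1}=h$, and equality holds throughout (\ref{eq:key}). Hence $q_3=a$ and $q_k-q_{k-1}=b-a$.

An average of inequalities is an equality only if each of them is. So $Q(v_S)=0$ for $|S|=k-1$, and $Q(v_{S\cup\{i\}})=Q(v_S)$ for $|S|=k$ and $i\notin S$. Any two sets of size $k$ are linked by successive exchanges of one element, and therefore $Q(v_S)=h$ whenever $|S|\in\{k,k+1\}$. This includes $|S|=3$. Now $q_3=a$ gives $a_i=h$, and $q_k-q_{k-1}=b-a$ gives $b_i-a_i=h$, for every $i$.
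\end{proof}

To see that the bounds are attained, we use a truncation like the one in the known bounds for quasi-copulas with prescribed values (see, e.g., \cite{Lux2017}). If $F\colon[0,1]^n\to\mathbb{R}$ has properties 2 and 3, then
$$Q_F=\max\big(W^n,\min(M^n,F)\big)$$
is an $n$-quasi-copula. Indeed, maxima and minima preserve these two properties, and $W^n\le Q_F\le M^n$ gives the boundary conditions.

Write $u_{[1]}\ge\cdots\ge u_{[n]}$ for the ordered coordinates of $u$. Raising one coordinate by $\varepsilon$ lowers no $u_{[k]}$ and raises their total by $\varepsilon$. Hence $\sum_{k\in K}u_{[k]}$ has properties 2 and 3 for every $K\subseteq\{1,\ldots,n\}$. The next two examples realize in this way the vertex values found in \cite{Ubeda}.

\begin{example}
Take $F(u)=u_{[3]}-3/7$ and $B=[3/7,6/7]^4$. For $|S|=0,1,2,3,4$, the values $Q_F(v_S)$ are $0,0,0,3/7,3/7$. Thus $V_{Q_F}(B)=3/7-12/7=-9/7$.
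\end{example}

\begin{example}
Take $F(u)=u_{[2]}-1/2$ and $B=[1/2,1]^4$. The values are now $0,0,1/2,1/2,1$. Thus $V_{Q_F}(B)=1-2+3=2$.
\end{example}

\section{The mass distribution of an $n$-quasi-copula}\label{sec:general}

The problem for general $n$ is \cite[Open Problem 5]{Arias2020}, solved in \cite{Omladic}. The argument above gives the answer in the following form. For a non-empty set $K\subseteq\{1,\ldots,n\}$ put
$$c(K)=\sum_{k\in K}(-1)^{n-k}\binom{n-1}{k-1},\qquad
w(K)=\begin{cases}|K|,& n\in K,\\[2pt] |K|+\frac{n}{n-1},& n\notin K.\end{cases}$$

\begin{theorem}\label{th:general}
Let $n\ge2$. The minimum and the maximum of $V_Q(B)$, over all $n$-quasi-copulas $Q$ and all $n$-boxes $B\subseteq[0,1]^n$, are the least and the greatest of the ratios $c(K)/w(K)$.
\end{theorem}

\begin{proof}
Define $q_k$ as before, and put $d_k=q_k-q_{k-1}\ge0$ and $\delta=\max_kd_k$. Pascal's rule gives $V_Q(B)=\sum_{k=1}^nc(\{k\})\,d_k$. The derivation of (\ref{eq:key}) now gives $q_{n-1}+\delta\le(n-1+q_n)/n$, that is, $q_n+\frac{n}{n-1}(\delta-d_n)\le1$. For $0\le t<\delta$ the set $K_t=\{k:d_k>t\}$ is non-empty. Since $\sum_kd_k\le q_n$, we have
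$$\int_0^\delta c(K_t)\,dt=V_Q(B),\qquad
\int_0^\delta w(K_t)\,dt=\sum_{k=1}^nd_k+\frac{n}{n-1}(\delta-d_n)\le1.$$
Let $\lambda$ and $\mu$ be the least and the greatest ratio. The sets $\{n-1\}$ and $\{n\}$ show that $\lambda<0<\mu$. Integrating $\lambda w(K_t)\le c(K_t)\le\mu w(K_t)$ therefore gives $\lambda\le V_Q(B)\le\mu$.

It remains to attain the ratio of a given $K$. Put $h=1/w(K)$ and $m=|K\setminus\{n\}|$, so that $(m+1)h\le1$, and take
$$B=[mh,(m+1)h]^n,\qquad F(u)=\sum_{k\in K}(u_{[k]}-mh).$$
Then $F(v_S)=h\,|\{k\in K:k\le|S|\}|$, which lies between $0$ and $M^n(v_S)$. At the top vertex of $B$, both $F(u)$ and $\sum_iu_i-n+1$ equal $h|K|$, because $n(m+1)-(n-1)w(K)=|K|$ whether or not $n\in K$. Removing an element from $S$ lowers the first of these functions by at most $h$ and the second by exactly $h$, so $F(v_S)\ge W^n(v_S)$ for all $S$. Thus $Q_F=F$ at the vertices of $B$. For $Q_F$ we then have $d_k=h$ if $k\in K$ and $d_k=0$ otherwise, whence $V_{Q_F}(B)=c(K)/w(K)$.
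\end{proof}

\section{Conclusion}

The bounds $-9/7$ and $2$ come from the cases $k=3$ and $k=2$ of inequality (\ref{eq:key}), and the cases of equality identify the only two extremal 4-boxes. Theorem \ref{th:general} also accounts for the lower bound $-(n-1)^2/(2n-1)$ conjectured in \cite{Ubeda} and disproved in \cite{Belsak}. That number is the ratio of $K=\{n-1\}$, which is the least one for $n\le4$, whereas for $n=5$ the set $K=\{2,4\}$ gives $-32/13<-16/9$. We have not studied the uniqueness of the extremal boxes for $n>4$.

\end{document}
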